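# UNMODIFIED ZEROTH-ORDER SGD AND SGDM IN NONSMOOTH NONCONVEX OPTIMIZATION: LINEAR DIMENSION DEPENDENCE AND A MOMENTUM THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order SGD with momentum (ZO-SGDM) is known to find a $(\delta,\epsilon)$-stationary point of a stochastic Lipschitz objective in $\mathcal O(d\delta^{-1}\epsilon^{-3})$ queries if its momentum is periodically reset and its iterates are averaged. Whether linear dependence on $d$ holds without these modifications, or for plain ZO-SGD, was left open. We answer both questions. Unmodified ZO-SGDM attains $\mathcal O(d\delta^{-1}\epsilon^{-3})$ when its momentum has memory of order $d\epsilon^{-2}$. For every shorter memory, including plain ZO-SGD, it attains $\mathcal O(d\delta^{-1}\epsilon^{-4})$. This improves the best known bound for ZO-SGD by a factor $\sqrt d$. We also prove a matching lower bound in high dimension. Once the memory is below a small constant multiple of $d\epsilon^{-2}$, every constant stepsize and smoothing radius needs $\Omega(d\delta^{-1}\epsilon^{-4})$ iterations before any iterate is stationary.

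## 1 INTRODUCTION

We consider the problem

$$\min_{w\in\mathbb R^d} f(w):=\mathbb E_{Z\sim\mathcal D}[\ell(w;Z)],\tag{1}$$

where each loss $\ell(\cdot;z)$ is Lipschitz and only its values can be observed. Starting from $w_0$ and $m_0=0$, ZO-SGDM iterates

$$w_t=w_{t-1}-\eta m_{t-1},\qquad v_t=w_t+\gamma(w_t-w_{t-1}),\qquad m_t=(1-\beta)m_{t-1}+\beta\hat g_t,\tag{2}$$

with $\beta\in(0,1]$, $\gamma\in[0,1]$ and the two-point estimator

$$\hat g_t=\frac d{2\nu}\big(\ell(v_t+\nu u_t;z_t)-\ell(v_t-\nu u_t;z_t)\big)u_t.\tag{3}$$

Heavy-ball momentum is the case $\gamma=0$, and Nesterov momentum is $\gamma=1-\beta$. Plain ZO-SGD is $\beta=1$, $\gamma=0$. We call $1/\beta$ the *memory*.

Anonymous (2026) added periodic momentum resetting and epoch averaging to (2), and proved that the resulting method, ZO-SGDM-PR, has complexity $\mathcal O(d\delta^{-1}\epsilon^{-3})$. They asked whether plain ZO-SGD or unmodified ZO-SGDM has the same dependence on $d$. We study a more complete question:

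> What is the complexity of recursion (2) itself, as a function of its memory?

**Contributions.**

1. We strengthen the main theorem of Anonymous (2026). Theorem 1 needs neither resetting nor averaging, and it reduces the noise term from $dG^2\beta$ to $dG^2\min\{\beta,\eta G/\nu\}$ plus a term that vanishes with the regularization strength.
2. Unmodified ZO-SGDM therefore attains $\mathcal O(d\delta^{-1}\epsilon^{-3})$ (Corollary 1), and plain ZO-SGD attains $\mathcal O(d\delta^{-1}\epsilon^{-4})$ (Corollary 2).
3. In high dimension, the second rate is tight for every memory up to $cd\epsilon^{-2}$ (Theorem 2). Momentum gives no worst-case gain in order below this threshold, and gains a factor $1/\epsilon$ within a constant factor of it.

Table 1: Query complexity, with the Lipschitz constant and the initial gap fixed.

| Reference | Algorithm | Additions to the basic update | Complexity |
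|---|---|---|---|
| Lin et al. (2022) | ZO-SGD | none | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-4})$ |
| Chen et al. (2023) | GFM+ | variance reduction | $\mathcal O(d^{3/2}\delta^{-1}\epsilon^{-3})$ |
| Kornowski & Shamir (2024) | O2NC | clipping, interpolation, averaging | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| Anonymous (2026) | ZO-SGDM-PR | resetting, averaging | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| **Corollary 1** | ZO-SGDM, $\beta=c\epsilon^2/d$ | **none** | $\mathcal O(d\delta^{-1}\epsilon^{-3})$ |
| **Corollary 2** | ZO-SGD; any $\beta\ge c\epsilon^2/d$ | **none** | $\mathcal O(d\delta^{-1}\epsilon^{-4})$ |
| **Theorem 2** (large $d$) | ZO-SGD; any $\beta\ge C\epsilon^2/d$ | **none** | $\Omega(d\delta^{-1}\epsilon^{-4})$ |

## 2 RELATED WORK

**From $d^{3/2}$ to $d$.** Lin et al. (2022) and Chen et al. (2023) pay a factor $d$ for the variance of (3) and a factor $\sqrt d$ for the smoothness of the surrogate objective. Kornowski & Shamir (2024) avoided the second factor by using the online-to-nonconvex conversion (O2NC) of Cutkosky et al. (2023). First-order variants of that conversion come close to SGDM, through random step scaling (Zhang & Cutkosky, 2024) or restarts under weak convexity (Ji & Yuan, 2026). The closest work to ours is Anonymous (2026). We use its stationarity measure, and inequality (10) below is a version of its momentum-energy lemma.

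**Lower bounds.** Following a bounded-domain result of Zhang et al. (2026), Xia & Yuan (2026) proved that every algorithm needs $\Omega(dG^2\Delta\delta^{-1}\epsilon^{-3})$ queries. Their basic theorem takes $d$ large and $\epsilon^2\lesssim\Delta\epsilon/\delta\le G^2$, with $G^2$ bounding the mean squared Lipschitz constant. Corollary 1 has this rate. Theorem 2 is a larger lower bound that is specific to (2), in the spirit of Drori & Shamir (2020).

**Borrowed ideas.** Lemma 3 uses a change-of-measure argument of PAC-Bayes type, as in Russo & Zou (2016) and Xu & Raginsky (2017). Our main hard instance is inspired by the fact that position-dependent temperature can drive a steady current (Büttiker, 1987; Landauer, 1988). Its analysis uses the standard auxiliary sequence for momentum methods (see Mai & Johansson, 2020). The treatment of the first $d$ steps in Section C.4 follows the idea of Jägersküpper (2007).

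**Notation.** Norms are Euclidean, and $\mathbb B_r(w)$ is the closed ball. The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim$ hides such a constant. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. With $\partial f$ the Clarke subdifferential, put $\partial_Vf=\operatorname{conv}\bigcup_{v\in V}\partial f(v)$.

## 3 PRELIMINARIES

**Definition 1** ($(\delta,\epsilon)$-stationarity)**.** *Let $\partial_\delta f(w)=\partial_{\mathbb B_\delta(w)}f$. The point $w$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta f(w))\le\epsilon$.*

**Definition 2** (Regularized stationarity; Anonymous, 2026, after Ji & Yuan, 2026)**.**

$$\|\partial f(w)\|_{+\mu}:=\inf_{\emptyset\ne V\subseteq\mathbb R^d}\Big\{\operatorname{dist}(0,\partial_Vf)+\mu\sup_{v\in V}\|v-w\|\Big\}.$$

**Assumption 1.** *Every $\ell(\cdot;z)$ is $G$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.*

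**Assumption 2.** *The samples $z_t\sim\mathcal D$ and directions $u_t\sim\mathrm{Unif}(\mathbb S^{d-1})$ are all independent.*

Let $\mathcal F_t$ be generated by $(z_s,u_s)_{s\le t}$. Then $w_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable.

**Randomized smoothing.** For $U$ uniform in the unit ball, define

$$f_\nu(w)=\mathbb Ef(w+\nu U),\qquad \rho=\sqrt dG/\nu,\qquad\Delta_\nu=\Delta+\nu G.$$

**Lemma 1** (Standard; see Lin et al., 2022)**.** *The function $f_\nu$ is $G$-Lipschitz and $\rho$-smooth, and $f_\nu(w_0)-\inf f_\nu\le\Delta_\nu$. Moreover $\nabla f_\nu(w)=\mathbb E\nabla f(w+\nu U)\in\partial_\nu f(w)$ and $\mathbb E[\hat g_t\mid\mathcal F_{t-1}]=\nabla f_\nu(v_t)$.*

The stated value of $\rho$ follows from $\nabla f_\nu(w)=\frac d\nu\mathbb E[f(w+\nu u)u]$ and $\mathbb E|\langle a,u\rangle|\le\|a\|/\sqrt d$. The inclusion in Lemma 1 shows that, for $\nu\le\delta/2$ and $\mu=2\epsilon/\delta$,

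$$\|\partial f_\nu(w)\|_{+\mu}<\epsilon\quad\Longrightarrow\quad w\text{ is }(\delta,\epsilon)\text{-stationary for }f.\tag{4}$$

**Tails of the zeroth-order estimator.** Write $g_t=\nabla f_\nu(v_t)$ and $\xi_t=\hat g_t-g_t$. The noise can have norm $\sqrt dG$, but its size in each fixed direction is only $\mathcal O(G)$.

**Lemma 2.** *Conditionally on $\mathcal F_{t-1}$, we have $\|\langle a,\hat g_t\rangle\|_{\psi_1}\lesssim G\|a\|$ and $\big\|\|\hat g_t\|^2\big\|_{\psi_1}\lesssim dG^2$. With $B=CG$,*

$$\mathbb E[e^{\langle a,\xi_t\rangle}\mid\mathcal F_{t-1}]\le e^{B^2\|a\|^2}\quad\text{whenever }\|a\|\le1/B.\tag{5}$$

*For finitely many deterministic weights $\omega_s\ge0$, with probability at least $1-e^{-d}$,*

$$\Big\|\sum_s\omega_s\xi_s\Big\|\lesssim G\Big(\sqrt{d\textstyle\sum_s\omega_s^2}+d\max_s\omega_s\Big).\tag{6}$$

The proof is in Section A.1.

## 4 MAIN RESULTS

**Algorithm 1** (ZO-SGDM)**.** Let $K=\lceil1/\beta\rceil$ and $T\ge2K$. Run (2)–(3) for $T$ steps. Return the single iterate $w_I$, where $I$ is drawn independently and uniformly from $\{K,\dots,T\}$.

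### 4.1 Stationarity analysis for ZO-SGDM

The main difficulty is that the current gradient is correlated with recent noise. Bounding this correlation by smoothness and Cauchy–Schwarz loses a factor $\sqrt d$. The next lemma removes that loss, whatever the dependence between the displacement and the noise.

**Lemma 3** (Decoupling)**.** *Let $f$ be $G$-Lipschitz, $w\in\mathbb R^d$, $B>0$ and $k\ge1$. Let $W,N$ be random vectors with any joint law such that $\mathbb Ee^{\langle a,N\rangle}\le e^{kB^2\|a\|^2}$ for all $\|a\|\le1/B$. Put $\tau^2=d\,\mathbb E\|W\|^2/\nu^2$. Then*

$$\mathbb E\big|\langle\nabla f_\nu(w+W)-\nabla f_\nu(w),N\rangle\big|\lesssim GB\big(\sqrt k\,\tau+\tau^2\big).$$

*Proof sketch.* The gradient difference is an integral over the symmetric difference of two balls. We compare this random region with a deterministic measure concentrated near the boundary of $\mathbb B_\nu(w)$. The full proof is in Section A.2. □

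**Theorem 1.** *Under Assumptions 1 and 2, let $\beta\in(0,1]$, $\gamma\in[0,1]$ and $\eta\le1/(3\rho)$. For every $\mu\le\beta/\eta$, Algorithm 1 satisfies*

$$\mathbb E\|\partial f_\nu(w_I)\|_{+\mu}^2\lesssim\frac{\Delta_\nu}{\eta T}+dG^2\left(\min\Big\{\beta,\frac{\eta G}\nu\Big\}+\frac{\mu^2\eta^2}\beta\right).$$

*For plain ZO-SGD we also have $\mathbb E\|\nabla f_\nu(w_I)\|^2\lesssim\Delta_\nu/(\eta T)+d\eta G^3/\nu$.*

*Proof sketch.* Split the momentum into a moving average $a_t$ of true gradients and a moving average $n_t$ of noise. The decrease of $f_\nu$ controls $a_t$, up to the correlation between $n_t$ and the gradient, which Lemma 3 bounds. The vector $a_t-(1-\beta)^Ka_{t-K}$ involves only the last $K$ gradients, so it certifies stationarity without a reset. The full proof is in Section B. □

**Remark.** With epoch length of order $1/\beta$, as used there, Theorem 1 of Anonymous (2026) gives $\Delta_\nu/(\eta T)+dG^2\beta$ for ZO-SGDM-PR, under $\eta\le1/(3\rho)$ and $\mu\lesssim\beta/\eta$. Since $\mu^2\eta^2/\beta\le\beta$, our bound is never larger in order. Its noise term also tends to zero with $\eta$ when $\beta$ is fixed.

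In the two corollaries, assume $\epsilon\le G$ and $\Delta\ge G\delta$; the latter can be arranged by enlarging $\Delta$. Put $\beta_0=c_0\epsilon^2/(dG^2)$, where $c_0\le1/3$ is a small universal constant.

**Corollary 1.** *Let $\beta=\beta_0$, $\eta=\beta_0\delta/(2\epsilon)$ and $\frac{\delta\epsilon}{2\sqrt dG}\le\nu\le\frac\delta2$. If*

$$T\ge C\,\frac{dG^2\Delta}{\delta\epsilon^3},$$

*then $w_I$ is $(\delta,\epsilon)$-stationary for $f$ with probability at least $9/10$.*

*Proof.* Take $\mu=2\epsilon/\delta=\beta/\eta$. We have $\eta\rho\le c_0$ and $T\ge2K$. Theorem 1 gives $\mathbb E\|\partial f_\nu(w_I)\|_{+\mu}^2\lesssim\Delta/(\eta T)+c_0\epsilon^2$. For small $c_0$ and large $C$, the expectation is at most $\epsilon^2/10$. Apply Markov's inequality and (4). □

### 4.2 Plain ZO-SGD and shorter memory

**Corollary 2.** *Let $\beta\in[\beta_0,1]$, $\nu=\delta/2$ and $\eta=\beta_0\delta/(2G)$. If*

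$$T\ge C\,\frac{dG^3\Delta}{\delta\epsilon^4},$$

*then $w_I$ is $(\delta,\epsilon)$-stationary for $f$ with probability at least $9/10$. For plain ZO-SGD, also $\mathbb E\|\nabla f_\nu(w_I)\|^2\le\epsilon^2$.*

*Proof.* Take $\mu=2\epsilon/\delta$. Then $\eta G/\nu=\beta_0$, $\eta\rho\le c_0$ and $\mu\eta\le\beta_0\le\beta$. In particular $\mu^2\eta^2/\beta\le\beta_0$. Conclude as in Corollary 1. □

For plain ZO-SGD, this is the algorithm and the criterion of Lin et al. (2022), with $d^{3/2}$ replaced by $d$.

### 4.3 A matching lower bound

**Theorem 2.** *There are universal constants $c_*,C_*>0$ with the following property. Put*

$$T_*=\frac{dG^2\Delta}{\delta\epsilon^3}\min\Big\{\frac G\epsilon,\sqrt d\Big\}.$$

*Suppose that $\epsilon\le c_*G$, $\Delta\ge C_*\delta\epsilon$, $d\ge C_*\log T_*$ and $C_*\epsilon^2/(dG^2)\le\beta\le1$. For every $\eta>0$, $\nu>0$ and $\gamma\in[0,1]$, there is an instance satisfying Assumption 1 on which, with probability at least $9/10$, no iterate $w_t$ with $t\le c_*T_*$ is $(\delta,\epsilon)$-stationary.*

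*Proof sketch.* Small stepsizes are slow on a linear function. Very large stepsizes and large smoothing radii fail on cones. For the remaining stepsizes, one coordinate $y$ periodically changes both the noise level and the curvature in $d-2$ other coordinates. The noise then pushes $y$ steadily uphill. This offsets the descent along a last coordinate of constant slope $2\epsilon$, so the iterates never reach the region where $f$ flattens. The full proof is in Section C. □

**Remark.** If also $d\ge G^2/\epsilon^2$ and $\Delta\ge G\delta$, then Corollary 2 and Theorem 2 match. The optimally tuned complexity is $\Theta(dG^3\Delta\delta^{-1}\epsilon^{-4})$ for every $\beta\ge C_*\epsilon^2/(dG^2)$. The long memory used in Corollary 1 is therefore necessary.

## 5 CONCLUSION

Linear dimension dependence needs no resetting, averaging or momentum. Within recursion (2), the improvement from $\epsilon^{-4}$ to $\epsilon^{-3}$ needs memory of order $dG^2/\epsilon^2$, and that memory suffices. Our lower bound concerns constant parameters, and it does not match Corollary 2 when $d\ll G^2/\epsilon^2$. That regime and time-varying schedules remain open.

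## A SOME USEFUL LEMMAS

We use three standard facts (Vershynin, 2018, Sections 2.7, 2.8 and 5.1).

- A centered $G$-Lipschitz function on $\mathbb S^{d-1}$ has $\psi_2$-norm $\lesssim G/\sqrt d$.
- $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
- If $\|X\|_{\psi_1}\le A$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{Cs^2A^2}$ for $|s|\le c/A$.

Iterating the last fact gives Bernstein's inequality for martingale differences $X_s$ with conditional $\psi_1$-norm at most $A$:

$$\mathbb P\Big(\Big|\sum\omega_sX_s\Big|>x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{A^2\sum\omega_s^2},\frac x{A\max\omega_s}\Big\}\Big).\tag{7}$$

### A.1 Proof for Lemma 2

Fix $v_t$ and $z_t$. The function $D(u)=(\ell(v_t+\nu u;z_t)-\ell(v_t-\nu u;z_t))/(2\nu)$ is odd and $G$-Lipschitz, so $\|D\|_{\psi_2}\lesssim G/\sqrt d$. Likewise $\|\langle a,u\rangle\|_{\psi_2}\lesssim\|a\|/\sqrt d$. Since $\hat g_t=dD(u_t)u_t$, both $\psi_1$ bounds follow, and they persist after averaging over $z_t$. This gives (5). For (6), apply (7) in each direction of a $1/2$-net of the sphere of size at most $5^d$. □

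### A.2 Proof for Lemma 3

By translation and scaling, take $w=0$ and $\nu=G=B=1$. We may assume $0<\tau<\infty$. If $d\le2$, then $\mathbb E\|N\|^2\lesssim k$, and the claim follows from smoothness and Cauchy–Schwarz. Let $d\ge3$.

Let $\Lambda$ be Lebesgue measure, normalized so that the unit ball has mass one. Put $q(y)=d\log\|y\|$. Since $\Lambda\{q\le s\}=e^s$,

$$\int e^{-q-|q|/s}\,d\Lambda=2s\qquad(s>0).\tag{8}$$

Let $A_x$ be the symmetric difference of $\mathbb B_1(x)$ and $\mathbb B_1(0)$, so that $\Lambda(A_x)\le2$. The function $q$ is positive outside $\mathbb B_1(0)$ and negative inside it. Hence

$$\int_{A_x}|q|\,d\Lambda=d\,\mathbb E\log\frac{\|U+x\|}{\|U\|}\le\frac d2\,\mathbb E\log\Big(1+\frac{\|x\|^2}{\|U\|^2}\Big)\le\frac32d\|x\|^2.$$

The first inequality uses the symmetry of $U$ and $\|U+x\|\|U-x\|\le\|U\|^2+\|x\|^2$. The second uses $\mathbb E\|U\|^{-2}=d/(d-2)\le3$. Thus $\mathbb E\int_{A_W}|q|\,d\Lambda\le\frac32\tau^2$.

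Put $Y(y)=|\langle\nabla f(y),N\rangle|$, with $\nabla f=0$ where the gradient does not exist. For each fixed $y$ and $\theta\in(0,1]$, we have $\mathbb Ee^{\theta Y(y)}\le2e^{k\theta^2}$. By Lemma 1, the quantity to be bounded is at most $S:=\mathbb E\int_{A_W}Y\,d\Lambda$. For any deterministic function $p$ we have $\theta Y\le p+e^{\theta Y-p}$, so

$$\theta S\le\mathbb E\int_{A_W}p\,d\Lambda+2e^{k\theta^2}\int_{\mathbb R^d}e^{-p}\,d\Lambda.$$

If $\tau\le1$, take $\theta=k^{-1/2}$ and $p=q+|q|/\tau$. By (8),

$$\theta S\le\tfrac32(1+1/\tau)\tau^2+4e\tau\le14\tau.$$

If $\tau>1$, take $\theta=\min\{1,\tau/\sqrt k\}$ and $p=q+|q|+\tau^2$. Then

$$\theta S\le3\tau^2+2\tau^2+4\le9\tau^2.$$

In both cases $S\le14(\sqrt k\,\tau+\tau^2)$. □

## B CONVERGENCE ANALYSIS

We prove Theorem 1. Define $a_t=(1-\beta)a_{t-1}+\beta g_t$ with $a_0=0$, and

$$n_t=m_t-a_t=\sum_{j=0}^{t-1}\beta(1-\beta)^j\xi_{t-j}.$$

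Write $\mathsf{Av}[X_t]=\frac1T\sum_{t=1}^T\mathbb EX_t$, and put

$$D=\frac{\Delta_\nu}{\eta T},\qquad M^2=\mathsf{Av}\|m_t\|^2,\qquad A^2=\mathsf{Av}\|a_t\|^2.$$

**Step 1: momentum energy.** If $x_t=(1-\beta)x_{t-1}+\beta y_t$ and $x_0=0$, then

$$\sum_{t=1}^T\langle y_t,x_t\rangle=\sum_{t=1}^T\|x_t\|^2+\frac{1-\beta}\beta\sum_{t=1}^T\langle x_t-x_{t-1},x_t\rangle\ge\sum_{t=1}^T\|x_t\|^2.\tag{9}$$

Let $\bar g_t=\int_0^1\nabla f_\nu(w_t-s\eta m_t)\,ds$. Then $\eta\langle\bar g_t,m_t\rangle=f_\nu(w_t)-f_\nu(w_{t+1})$, so $\mathsf{Av}\langle\bar g_t,m_t\rangle\le D$. Smoothness gives $\|\bar g_t-g_t\|\le\rho\eta(\frac12\|m_t\|+\|m_{t-1}\|)$, and hence

$$\big(\mathsf{Av}\|\bar g_t-g_t\|^2\big)^{1/2}\le\tfrac32\rho\eta M.$$

Apply (9) to $(m_t,\hat g_t)$ and use $\mathbb E\langle\xi_t,m_t\rangle=\beta\mathbb E\|\xi_t\|^2\lesssim\beta dG^2$. This gives $M^2\le D+\frac32\rho\eta M^2+C\beta dG^2$. Since $\rho\eta\le1/3$,

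$$M^2\lesssim D+\beta dG^2.\tag{10}$$

**Step 2: the average of true gradients.** We claim that

$$A^2\lesssim D+dG^2\min\{\beta,\eta G/\nu\}.\tag{11}$$

Orthogonality of martingale differences gives $\mathbb E\|n_t\|^2\lesssim\beta dG^2$. So (10) proves (11) when $\beta\le\eta G/\nu$. Put $q=d\eta G/\nu$. If $q\ge1$, then (11) follows from $\|a_t\|\le G$. We may therefore assume $\eta G/\nu\le\beta$ and $q\le1$.

For $j\le0$, set $\xi_j=m_j=0$ and $w_j=w_0$, and let $\mathcal F_j$ be trivial. Then

$$n_t=\sum_{k\ge1}\pi_kN_{t,k},\qquad\pi_k=\beta^2(1-\beta)^{k-1},\qquad N_{t,k}=\sum_{j=0}^{k-1}\xi_{t-j}.$$

Condition on $\mathcal F_{t-k}$. The point $w_{t-k+1}$ is then fixed. The vector $N_{t,k}$ is centered and, by (5), satisfies the hypothesis of Lemma 3. For $s\in[0,1]$, the displacement $W=w_t-s\eta m_t-w_{t-k+1}$ obeys $\|W\|^2\le\eta^2k\sum_{j=0}^{k-1}\|m_{t-j}\|^2$. Lemma 3, Jensen's inequality and integration over $s$ give

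$$|\mathbb E\langle\bar g_t,N_{t,k}\rangle|\lesssim G^2(\sqrt k\,\tau_{t,k}+\tau_{t,k}^2),\qquad\tau_{t,k}^2=\frac{d\eta^2k}{\nu^2}\sum_{j=0}^{k-1}\mathbb E\|m_{t-j}\|^2.$$

The average of $\tau_{t,k}^2$ over $t\le T$ is at most $d\eta^2k^2M^2/\nu^2$. Moments of the geometric distribution give $\sum_k\pi_kk^2\le2/\beta$ and $\sum_k\pi_kk^{3/2}\le2/\sqrt\beta$. Consequently

$$|\mathsf{Av}\langle\bar g_t,n_t\rangle|\lesssim G^2(X+X^2),\qquad X^2:=\frac{d\eta^2M^2}{\beta\nu^2}.$$

By (10) and $\eta G/\nu\le\beta$, we have $X^2\lesssim qD/G^2+q^2$. Since $q\le1$, it follows that $G^2(X+X^2)\lesssim D+qG^2$.

Now apply (9) to $(a_t,g_t)$:

$$A^2\le\mathsf{Av}\langle\bar g_t,m_t\rangle-\mathsf{Av}\langle\bar g_t,n_t\rangle+\mathsf{Av}\langle g_t-\bar g_t,a_t\rangle\le C(D+qG^2)+\tfrac32\rho\eta MA.$$

Finally, $(\rho\eta M)^2=\beta G^2X^2\lesssim D+qG^2$. Young's inequality proves (11).

For plain ZO-SGD we have $a_t=\nabla f_\nu(w_t)$ and $K=1$, so (11) gives the second assertion of the theorem.

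**Step 3: a certificate without resetting.** For $t\ge K$,

$$a_t-(1-\beta)^Ka_{t-K}=\sum_{j=0}^{K-1}\beta(1-\beta)^j\nabla f_\nu(v_{t-j}).$$

The weights are nonnegative and sum to $1-(1-\beta)^K\ge1/2$. Each point $v_{t-j}$ in this sum lies within $\eta\sum_{i=t-K}^{t-1}\|m_i\|$ of $w_t$. By Definition 2,

$$\|\partial f_\nu(w_t)\|_{+\mu}\le2\|a_t\|+2\|a_{t-K}\|+\mu\eta\sum_{i=t-K}^{t-1}\|m_i\|.$$

Square and average over $K\le t\le T$. Using $T\ge2K$ and $K\le2/\beta$,

$$\mathbb E\|\partial f_\nu(w_I)\|_{+\mu}^2\lesssim A^2+(\mu\eta/\beta)^2M^2.$$

Substituting (10) and (11), with $\mu\eta/\beta\le1$, proves Theorem 1. □

## C LOWER BOUND ANALYSIS

We prove Theorem 2. Multiplying $\ell,G,\epsilon,\Delta$ by a constant and dividing $\eta$ by it leaves the iterates unchanged, so we take $G=14$. Put $T=\lfloor c_*T_*\rfloor$ and

$$b=4\epsilon,\qquad\eta_1=\frac{6\delta b}{\alpha d}\max\{b,d^{-1/2}\},\qquad\eta_2=\frac{c_2\Delta}d.$$

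The small universal constants $\alpha,c_2$ are fixed in Section C.3, and $c_*,C_*$ are chosen last. Since $T_*\le e^{d/C_*}$ and $d$ is large, each failure probability of the form $CT^2e^{-cd}$ below is at most $1/10$. The four cases below cover all $(\eta,\nu)$.

We use one elementary fact. *The cone $\pm2\epsilon\|\cdot-x\|$ is not $(\delta,\epsilon)$-stationary at any $w$ with $\|w-x\|\ge2\delta$.* Indeed, its gradients on $\mathbb B_\delta(w)$ have norm $2\epsilon$ and lie within $30^\circ$ of a common direction.

The losses can also be made nonnegative. Since $\|\hat g_t\|\le dG$, the first $T$ steps stay in a deterministic ball. It suffices to compose each loss with the projection onto a much larger ball and add a constant.

### C.1 Large smoothing radius: $\nu\ge6\delta$

Take $w_0=0$ and $\ell=f=2\epsilon\max\{0,4\delta-\|w-2\delta e_1\|\}$. The gap is $4\delta\epsilon\le\Delta$. All queries return zero, so the method stays at $w_0$, which is not stationary.

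### C.2 Small stepsize: $\nu<6\delta$ and $\eta\le\eta_1$

Take $w_0=0$ and $\ell=f=\max\{2\epsilon w^{(1)},-\Delta\}$, where the superscript denotes the first coordinate. First run the method on the linear function $2\epsilon w^{(1)}$. There $\hat g_t^{(1)}=2\epsilon d(u_t^{(1)})^2$ is nonnegative with mean $2\epsilon$. So $w_t^{(1)}$ is nonincreasing, and

$$|v_t^{(1)}|\le2|w_t^{(1)}|\le2\eta\sum_{s\le T}\hat g_s^{(1)}\qquad(t\le T).$$

By Markov's inequality, the right side is at most $40\eta\epsilon T$ with probability at least $9/10$. For small $c_*$ we have $T\le\Delta/(160\eta_1\epsilon^2)$, and therefore $2\epsilon(40\eta\epsilon T+6\delta)<\Delta$.

On this event, the truncation is inactive within $6\delta$ of every $v_t$ and $w_t$. The two runs coincide, and no iterate is stationary.

### C.3 Intermediate stepsize: $\nu<6\delta$ and $\eta_1<\eta<\eta_2$

In this subsection, $c$, $C$ and $\mathcal O(\cdot)$ do not depend on $\alpha$ or $c_2$. Put

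$$r=d\eta/b,\qquad\lambda=\nu/r,\qquad h=b^2/d.$$

The hypotheses of the theorem and $\eta>\eta_1$ give

$$\max\{b,\ 1/d,\ b/\sqrt{\beta d},\ b\lambda,\ \lambda/\sqrt d\}\le\alpha.\tag{12}$$

**The instance.** Define functions of $y\in\mathbb R$ by

$$\sigma=2+\sin y,\qquad\kappa=8+4\cos y,\qquad\psi=y+8\sin y+\sin2y,\qquad\theta=\sigma'+4\sigma\kappa.$$

Then $\psi'=\kappa\sigma'-1$ and $15\le\theta\le145$. Let $H$ be a primitive of $\sqrt\theta$. Fix a smooth function $\chi$ that is the identity on $[-\frac12,\frac12]$ and is constant on each of $(-\infty,-1]$ and $[1,\infty)$.

For $P=(x,y,s)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, set

$$F(R,y)=\psi(y)+\kappa(y)\chi(R-\sigma(y)),\qquad\Phi_\lambda(P)=F(\|x\|^2-\lambda^2,y)-s/2.$$

The first and second derivatives of $F$ are bounded. Since $\chi'$ has compact support, $\|\nabla\Phi_\lambda\|\le C(1+\lambda)$. Also $\nabla\Phi_0$ is bounded and Lipschitz.

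With $z$ a uniform sign, define

$$f^\circ(rP)=br\,\Phi_\lambda(P),\qquad\ell^\circ(rP;z)=f^\circ(rP)+z\,rH(y).$$

By (12), $f^\circ$ is $1$-Lipschitz for small $\alpha$, so $\ell^\circ$ is $14$-Lipschitz. Start at $w_0=r(x_0,0,0)$ with $\|x_0\|^2=2$.

The hard instance is $\ell^\circ$ with $f^\circ$ replaced by $f=\max\{f^\circ,f^\circ(w_0)-\Delta\}$. It satisfies Assumption 1. We analyze the run on $\ell^\circ$ and show that it never meets the truncation.

**Two identities.** Define

$$J(P)=\|x\|^2-\sigma(y),\qquad L(P)=y-s/2.$$

Where $|J|\le1/2$, we have $\nabla\Phi_0=(2\kappa x,\,-1+\kappa'J,\,-\frac12)$. Direct substitution gives

$$-\langle\nabla J,\nabla\Phi_0\rangle+\theta=-(4\kappa-\sigma'\kappa')J,\qquad-\langle\nabla L,\nabla\Phi_0\rangle=\tfrac34-\kappa'J.\tag{13}$$

Here $14\le4\kappa-\sigma'\kappa'\le50$ and $|\kappa'|\le4$.

**Moments of the estimator.** Write $V_t=v_t/r=(x,y,s)$, and suppose that $\|x\|\le2$. With $u=(u_x,u_y,u_s)$, we have $\hat g_t=d(bD_1+zD_2)u$, where

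$$D_1=\frac{\Phi_\lambda(V_t+\lambda u)-\Phi_\lambda(V_t-\lambda u)}{2\lambda},\qquad D_2=\frac{H(y+\lambda u_y)-H(y-\lambda u_y)}{2\lambda}.$$

Because $\|u\|=1$,

$$\|x\pm\lambda u_x\|^2-\lambda^2=\|x\|^2\pm2\lambda\langle x,u_x\rangle-\lambda^2(u_y^2+u_s^2).$$

Remove the last term using the Lipschitz bound on $F$, and then apply Taylor's theorem to $F$ and $H$. This yields

$$|D_1-\langle\nabla\Phi_0(V_t),u\rangle|+|D_2-\sqrt{\theta(y)}\,u_y|\le C\lambda\big(\langle x,u_x\rangle^2+u_y^2+u_s^2\big).$$

The right side has $L^2$-norm at most $C\lambda/d\le C\alpha/\sqrt d$. Using $\mathbb Euu^\top=I/d$, $\mathbb Ez=0$ and Cauchy–Schwarz in each fixed direction, we obtain

$$g_t=b\big(\nabla\Phi_0(V_t)+\mathcal O(\alpha)\big),\qquad\mathbb E[\|\hat g_t\|^2\mid\mathcal F_{t-1}]=d\big(\theta(y)+\mathcal O(\alpha)\big).\tag{14}$$

**An auxiliary sequence.** Put $P_t=(w_t-\eta m_t/\beta)/r$. From (2),

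$$P_t-P_{t-1}=-\frac bd\hat g_t,\qquad\max\{\|V_t-P_{t-1}\|,\|w_t/r-P_{t-1}\|\}\le\frac b{\beta d}\|m_{t-1}\|.\tag{15}$$

For $\phi\in\{J,L\}$, define the martingale differences

$$Y_t^\phi=\mathbf 1\{|J(P_{t-1})|\le\tfrac1{10}\}\big(\phi(P_t)-\mathbb E[\phi(P_t)\mid\mathcal F_{t-1}]\big).$$

By Lemma 2 and (15), their conditional $\psi_1$-norms are at most $Cb/d=C\sqrt{h/d}$. Let $a_t,n_t$ be as in Section B. By (6), (7) and a union bound, with probability at least $1-CT^2e^{-c\alpha^2d}$,

$$\|n_t\|\le C(\sqrt{\beta d}+\beta d),\qquad\Big|\sum_{i=j+1}^tY_i^\phi\Big|\le\alpha\big(1+h(t-j)\big)\tag{16}$$

for all $0\le j<t\le T$ and both choices of $\phi$. We work on this event.

**The trajectory climbs.** We prove by induction that, for all $t\le T$,

$$|J(P_t)|\le\tfrac1{10},\qquad\|a_t\|\le C_1b,\tag{17}$$

where $C_1b$ is the bound on $\|g_t\|$ supplied by (14). Both quantities vanish at $t=0$.

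Assume (17) before time $t$. For $i\le t$, inequalities (12), (15) and (16) give

$$\max\{\|V_i-P_{i-1}\|,\|w_i/r-P_{i-1}\|\}\le\frac{Cb}{\beta d}\big(b+\sqrt{\beta d}+\beta d\big)\le C\alpha.\tag{18}$$

The $x$-part of $V_i$ therefore has norm at most $\sqrt{3.1}+C\alpha\le2$. So (14) holds for all $i\le t$, which gives $\|a_t\|\le C_1b$. By (18), we may also replace $V_i$ by $P_{i-1}$ in (14).

For an increment $S$,

$$J(P+S)-J(P)=\langle\nabla J(P),S\rangle+\|S\|^2+\mathcal O(S_y^2+S_s^2).$$

Take $S=-(b/d)\hat g_i$ and condition on $\mathcal F_{i-1}$. By (14), $S$ has mean $-h(\nabla\Phi_0+\mathcal O(\alpha))$ and $\|S\|^2$ has mean $h(\theta+\mathcal O(\alpha))$. By Lemma 2, $S_y^2+S_s^2$ has mean $\mathcal O(h/d)=\mathcal O(\alpha h)$. Hence (13) gives, for $i\le t$ and small $\alpha$,

$$J(P_i)-J(P_{i-1})=-h\,k_iJ(P_{i-1})+\mathcal O(\alpha h)+Y_i^J,\qquad14\le k_i\le50,\tag{19}$$

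$$L(P_i)-L(P_{i-1})\ge h\big(\tfrac34-\tfrac4{10}-C\alpha\big)+Y_i^L\ge\tfrac h4+Y_i^L.\tag{20}$$

Suppose that $J(P_t)>1/10$, and let $j<t$ be the last index with $J(P_j)\le1/20$. In (19), the drift at step $j+1$ is at most $Ch\le C\alpha$. At each later step it is at most $h(-0.7+C\alpha)\le-\alpha h$. By (16),

$$J(P_t)\le\tfrac1{20}+C\alpha-\alpha h(t-j-1)+\alpha\big(1+h(t-j)\big)\le\tfrac1{20}+C\alpha.$$

This is a contradiction for small $\alpha$. The case $J(P_t)<-1/10$ is symmetric, so (17) holds.

Summing (20) gives $L(P_t)\ge ht/4-\alpha(1+ht)\ge-\alpha$. By (18), both $L(w_t/r)$ and $L(v_t/r)$ are at least $-1$ for all $t\le T$.

**No iterate is stationary.** We have $|\Phi_\lambda-L|\le C$ everywhere. So every $w$ within $6\delta$ of some $w_t$ or $v_t$ satisfies

$$f^\circ(w)-f^\circ(w_0)\ge-C(br+b\delta)=-C(d\eta+4\epsilon\delta)>-\Delta,$$

provided $c_2$ is small and $C_*$ is large. The truncation is inactive at these points, so the two runs coincide. On every ball $\mathbb B_\delta(w_t)$, the derivative of $f$ in the last coordinate equals $-b/2=-2\epsilon$. Hence no iterate is $(\delta,\epsilon)$-stationary.

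### C.4 Large stepsize: $\eta\ge\eta_2$

Take $\ell(w;z)=2\epsilon\|w\|+\langle z,w\rangle$, with $z$ uniform on $\mathbb S^{d-1}$ and $\|w_0\|=\Delta/(2\epsilon)$. By the fact about cones and a union bound, it suffices to prove $\mathbb P(\|w_{t+1}\|<2\delta)\le Ce^{-cd}$ for each fixed $t$. Unrolling (2),

$$w_{t+1}=w_0-\eta\sum_{i=1}^t\omega_{t+1-i}\,\hat g_i,\qquad\omega_j=1-(1-\beta)^j.$$

**The case $t\le d$.** Let $p_i$ be the right side with the sum stopped at $i$. Since $p_i-p_{i-1}$ is parallel to $u_i$,

$$\|p_i\|^2\ge(1-s_i^2)\|p_{i-1}\|^2,\qquad s_i=\langle u_i,p_{i-1}\rangle/\|p_{i-1}\|.$$

The $s_i$ are independent copies of one coordinate of a uniform unit vector. With probability $1-Ce^{-cd}$, we have $\sum s_i^2\le2$ and $\max s_i^2\le1/2$. Then $\|w_{t+1}\|\ge e^{-2}\|w_0\|\ge2\delta$.

**The case $t>d$.** Put $k_0=\lceil c_4d/\epsilon^2\rceil$, with $c_4$ a small constant fixed below. The hypotheses ensure $k_0\ge\max\{d,1/\beta\}$. Let $k=\min\{t,k_0\}$, so that $k\ge d$, and let $\Sigma^2=\sum_{j=1}^k\omega_j^2$. Concavity gives $\omega_j\ge j\omega_k/k$, so $\Sigma^2\ge k\omega_k^2/3$.

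Split $\hat g_i=\zeta_i+\zeta_i'$, where $\zeta_i=d\langle z_i,u_i\rangle u_i$ and $\zeta_i'$ is the estimator for $2\epsilon\|w\|$. Let $Z$ and $Z'$ be their weighted sums over the last $k$ indices. Then

$$w_{t+1}=p-\eta Z-\eta Z',$$

where $p$ is $\mathcal F_{t-k}$-measurable and $Z$ is independent of $p$.

The conditional means of the $\zeta_i'$ have norm at most $2\epsilon$. Apply (6) with $2\epsilon$ in place of $G$. With probability at least $1-e^{-d}$,

$$\|Z'\|\lesssim\epsilon\big(\sqrt k\,\Sigma+\sqrt d\,\Sigma+d\omega_k\big)\lesssim\epsilon\sqrt k\,\Sigma\lesssim\sqrt{c_4d}\,\Sigma.\tag{21}$$

Next we bound the probability that $Z$ lies in a small ball. For a unit vector $a$, the variable $\langle a,\zeta_i\rangle$ is symmetric, with variance $1$ and fourth moment at most $9$. Its characteristic function therefore lies in $[0,e^{-s^2/8}]$ for $|s|\le1$.

Let $\Gamma\sim\mathcal N(0,I_d)$ be independent of $Z$. On the event $d/2\le\|\Gamma\|^2\le2d$, we have $\omega_k^2\|\Gamma\|^2/(6\Sigma^2)\le1$. So for every fixed $x$,

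$$\mathbb E\exp\Big(-\frac{\|x-Z\|^2}{12\Sigma^2}\Big)=\mathbb E\exp\Big(\frac{\mathrm i\langle\Gamma,x-Z\rangle}{\sqrt6\,\Sigma}\Big)\le e^{-d/96}+2e^{-cd}.$$

Markov's inequality gives a universal $c_3>0$ such that $\mathbb P(\|x-Z\|\le c_3\sqrt d\,\Sigma)\le Ce^{-cd}$.

The law of $Z$ is also rotation invariant. Since $\|p-\eta Z\|<\|p\|/2$ forces an angle below $30^\circ$ between $Z$ and $p$, that event has probability at most $Ce^{-cd}$.

Choose $c_4$ so that (21) gives $\|Z'\|\le\frac12c_3\sqrt d\,\Sigma$. Then, with probability $1-Ce^{-cd}$,

$$\|w_{t+1}\|\ge\tfrac12\max\{\|p\|/2,\ c_3\eta\sqrt d\,\Sigma\}.$$

If $k=t$, then $p=w_0$ and $\|w_{t+1}\|\ge\Delta/(8\epsilon)$. Otherwise $k=k_0\ge1/\beta$, so $\omega_k\ge1/2$ and

$$\|w_{t+1}\|\gtrsim\eta\sqrt{dk_0}\gtrsim\eta d/\epsilon\gtrsim\Delta/\epsilon.$$

In both cases $\|w_{t+1}\|\ge2\delta$ once $C_*$ is large. This completes the proof of Theorem 2. □
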